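# How Much Can Adaptive Splitting Overestimate an Extreme Probability?

Claude

*Autonomous unpublished manuscript*

**Abstract** With perfect conditional sampling, the last particle algorithm estimates a tail probability $p$ without bias. In practice it runs a reversible Markov chain restricted to a level set that the particles themselves determine. We ask how large the estimate $\hat p$ can then be, for one reversible proposal kernel and with no mixing or regularity assumption. For every large number of particles we construct examples in which $\hat p\ge p^{1/2+\varepsilon}$ with high probability, even for the usual Gaussian kernel in the plane with suitable parameters. Conversely, if the number of moves is geometric and proposals on the level are accepted, then $p\ge\alpha^2\hat p^{\,4}$ with probability at least $1-\alpha$, in every model and for any number of particles. When more particles are replaced at a time, the exponent 4 decreases to the optimal limit 2. With exactly $T$ moves and strict acceptance, the worst-case exponent is of order $\log T$, the lower bound being due to ties. The upper bounds rest on a maximal inequality over the levels, which holds in $L^2$ and fails in $L^r$ for every $r<2$.

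**Keywords** Rare event · Multilevel splitting · Nested sampling · Maximal inequality · Dirichlet form

## 1 Introduction

Suppose that a watermark detector is advertised with a false alarm probability of $10^{-12}$, and that an auditor who runs a splitting algorithm finds $10^{-6}$. Can the manufacturer blame the algorithm? If the estimator is unbiased, Markov's inequality says that such an error occurs at most once in a million runs. An unbiased simulation may miss a rare event, but it can hardly exaggerate one. This paper asks whether the same is true of the adaptive algorithms used in practice.

Formally, let $X$ have law $\mu$, let $\Phi$ be a real-valued score and let $p=\mathbb P(\Phi(X)>q)$. The last particle algorithm of Guyader, Hengartner and Matzner-Løber [9] maintains $N$ particles. At each iteration it takes their lowest score as the new level, removes the corresponding particle and draws a replacement above that level. If $M$ iterations are needed to pass $q$, it returns $\hat p=(1-1/N)^M$. The same particle system drives nested sampling [14]. Replacing a fixed fraction of the particles at a time leads to subset simulation and adaptive multilevel splitting [1, 6].

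When replacements are drawn exactly from the conditional law, $M$ is Poisson and $\hat p$ is unbiased [9]. Unbiasedness persists when several particles are replaced at once [5]. The implementable algorithm instead copies a survivor and applies $T$ steps of a $\mu$-reversible kernel $K$, rejecting proposals that do not exceed the level.

Splitting with such moves is unbiased if the levels are fixed beforehand, for instance by a pilot run [3, 6, 13]. Bréhier et al. [4] prove unbiasedness with adaptive levels when the particles are paths of a Markov chain, and they explicitly leave aside the static setting considered here. In that setting, the closest work is by Cérou and Guyader [7]. For a fixed model and a fixed surviving fraction, and under regularity assumptions, they show that adapting the levels does not change the central limit theorem as $N\to\infty$. Finite-sample analyses such as [10, 12] require mixing. We know of no finite-sample bound for static adaptive splitting that holds for all reversible kernels, and of no example in which it typically overestimates $p$ by a power.

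We provide both. The level carries information about the particle being moved, because it is the score of one of its relatives. We show that this can raise $\hat p$ to nearly $\sqrt p$ with probability close to one. The examples depend on $N$, which must be large, and include the Gaussian kernel of [9] with a suitable score, step size and $T$.

We also show that the effect is limited. If the number of moves is geometric and proposals on the level are accepted, then
$$
\mathbb P(\hat p\ge y)\le \sqrt p\,/\,y^{2}
$$
for all $\mu$, $\Phi$, $K$ and $N$, and any mean number of moves. Thus the worst overestimate lies between $p^{1/2}$ and $p^{1/4}$. The two exponents merge at $1/2$ as the surviving fraction tends to zero, but we do not close the gap for the last particle algorithm itself. For the pseudo-code of [9], with arbitrary reversible kernels, the worst overestimate is $p^{\Theta(1/\log T)}$ for every $N$.

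Section 2 states the results on the algorithm. Section 3 presents the maximal inequality behind the upper bounds, and Sect. 4 constructs the examples. All proofs are in the Appendix.

## 2 Main Results

A *model* consists of a probability $\mu$ on a measurable space, a measurable score $\Phi$, a $\mu$-reversible Markov kernel $K$, and a threshold $q$ with $p=\mu(\Phi>q)>0$. Norms $\|\cdot\|_r$ are those of $L^r(\mu)$.

### 2.1 Algorithm

Fix integers $1\le k<N$ and $T\ge1$. Draw $X_1^1,\dots,X_N^1$ independently from $\mu$. For $m=1,2,\dots$:

- Let $L_m$ be the $k$-th smallest of the scores $\Phi(X_i^m)$. Remove the $k$ lowest particles, breaking ties arbitrarily.
- Replace each of them, independently, by the endpoint of a *run* started at a uniformly chosen survivor. A run makes $\tau$ successive proposals from $K$, and stays in place at each rejection.

The survivors and their $k$ children form $X_1^{m+1},\dots,X_N^{m+1}$. We consider two versions.

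**(F)** The length is fixed, $\tau=T$, and a proposal $x'$ is accepted if $\Phi(x')>L_m$.

**(G)** The length is geometric with mean $T$, that is $\mathbb P(\tau=j)=T^j/(T+1)^{j+1}$ for $j\ge0$, and $x'$ is accepted if $\Phi(x')\ge L_m$.

The levels are nondecreasing. Let $M=\#\{m:L_m\le q\}$ and
$$
\hat p=\Big(1-\frac kN\Big)^M\,\frac{\#\{i:\Phi(X_i^{M+1})>q\}}N,
$$
with $\hat p=0$ if $M=\infty$. The last factor lies in $(1-k/N,1]$, and equals 1 if $k=1$. Version (F) with $k=1$ is the pseudo-code of [9, Sect. 3.2]. The two acceptance rules agree almost surely if $\Phi(X)$ has no atoms and $K$ has a density with respect to $\mu$.

Throughout, we write
$$
a=\frac k{N-k},\qquad \omega=\frac N{N-k+1},\qquad \kappa=\frac{2\log(1+2a)}{\log(1+a)}\in(2,4).
$$

### 2.2 Bounds Valid in Every Model

**Theorem 1** *For version* (G), *in every model and for all $m\ge0$ and $y>0$,*
$$
\mathbb P(L_{m+1}>q)\le\omega\,(1+2a)^m\sqrt p,\qquad \mathbb P(\hat p\ge y)\le\omega\sqrt{p/y^{\kappa}}.
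$$

For $k=1$ we have $\omega=1$, and one-sided confidence bounds follow at once.

**Corollary 1** *Consider version* (G) *with $k=1$, and let $\alpha\in(0,1)$. Then $\mathbb P(p\ge\alpha^2\hat p^{\,4})\ge1-\alpha$. Moreover, $\mathbb P(q\ge L_{m+1})\ge1-\alpha$ whenever $\big(\frac{N+1}{N-1}\big)^m\le\alpha/\sqrt p$.*

**Theorem 2** *Let $r=2\log(1+2eT)$. For version* (F), *in every model and for all $m\ge0$ and $y>0$,*
$$
\mathbb P(L_{m+1}>q)\le\omega\,(1+ea)^m p^{1/r},\qquad \mathbb P(\hat p\ge y)\le\omega\,(p/y^{er})^{1/r}.
$$
*The same holds if proposals with $\Phi(x')=L_m$ are accepted.*

*Remarks*

1. Nothing similar holds for underestimation. If $K$ is the identity, then $\hat p=0$ with probability at least $1-Np$.
2. The kernel is often retuned during the computation. If it is chosen at each iteration, as any function of the past, among $d$ given $\mu$-reversible kernels, the first bound of Theorem 1 holds with $1+2a\sqrt d$ in place of $1+2a$.

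### 2.3 Overestimation by a Power

The Gaussian kernel of [9] is reversible for $\mathcal N(0,I)$ and proposes
$$
X'=\frac{x+\sigma W}{\sqrt{1+\sigma^2}},\qquad W\sim\mathcal N(0,I).\tag{1}
$$

**Theorem 3** *For each $\varepsilon\in(0,1/2)$ there are $N_0$ and $C$ with the following property. Let $N\ge N_0$ and $1\le k\le(1-\varepsilon)N$, and consider either version of the algorithm.*

(i) *For every $T\ge C\log N$ there is a model, in which $\Phi(X)$ has no atoms and $K$ has a density, such that*
$$
p\le N^{-1/\varepsilon}\qquad\text{and}\qquad\mathbb P\big(\hat p\ge p^{1/2+\varepsilon}\big)\ge1-\varepsilon.\tag{2}
$$

(ii) *For $\mu=\mathcal N(0,I_2)$ and the kernel* (1), *there are $\sigma$, $T$, $\Phi$ and $q$ such that $\Phi(X)$ has no atoms and* (2) *holds.*

Hence no number below 2 can replace $\kappa$ in Theorem 1, even at the price of a constant factor. In terms of the surviving fraction $p_0=1-k/N$,
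$$
\kappa=2+\frac{2\log(2-p_0)}{\log(1/p_0)}.
$$
This is about 2.56 for $p_0=0.1$, and it tends to the optimal value 2 as $p_0\to0$.

For a fixed number of iterations, the power of $p$ in Theorem 1 is exact, whatever the number of particles.

**Proposition 1** *Consider version* (G) *with $k=1$, and fix $N\ge2$ and $m\ge2N$. The supremum of $\mathbb P(L_m>q)$ over all $T$ and all models with $p\le s$ is $s^{1/2+o(1)}$ as $s\to0$.*

With perfect sampling and an atomless score, the Poisson law of [9] gives $s^{N+o(1)}$ instead.

Finally, the logarithm in Theorem 2 cannot be removed.

**Proposition 2** *Consider version* (F) *with $k=1$, and fix $N\ge2$ and $T\ge4$. There is a sequence of models, in which $\Phi(X)$ has no atoms, such that $p\to0$ and $\mathbb P(\hat p\ge p^{3/\log(T/2)})\to1$.*

For this algorithm, let $\kappa^*(N,T)$ be the infimum of the exponents $c$ such that $\mathbb P(\hat p^{\,c}\ge p)\to0$ as $p\to0$, uniformly over models. Theorem 2 and Proposition 2 give
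$$
\tfrac13\log(T/2)\le\kappa^*(N,T)\le2e\log(1+2eT)\qquad(N\ge2,\ T\ge4).
$$
Unlike Theorem 3, Proposition 2 uses a kernel without a density and exploits ties between particles. That ties require care is known in other settings [4, 17].

## 3 A Maximal Inequality over the Levels

For a measurable set $A$, define
$$
K_A(x,dx')=\begin{cases}K(x,dx')\mathbb 1_A(x')+K(x,A^c)\,\delta_x(dx')&\text{if }x\in A,\\ \delta_x(dx')&\text{otherwise.}\end{cases}
$$
For real $T\ge0$, a geometric run confined to $A$ has kernel
$$
R_A=\sum_{j\ge0}\frac{T^j}{(T+1)^{j+1}}K_A^j=\big(I+T(I-K_A)\big)^{-1}.
$$
Each $R_A$ preserves $\mu$, but this is of no help when $A$ depends on the starting point. We therefore consider the most favourable level for each point:
$$
R^*f(x)=\sup_{\ell\in\mathbb R}R_{\{\Phi\ge\ell\}}f(x).
$$

**Theorem 4** *For all $\mu$, $\Phi$, $K$ as above, all $T\ge0$ and every bounded measurable $f$, the function $R^*f$ is measurable and*
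$$
\|R^*f-f\|_2\le\|f-\mu(f)\|_2 .
$$
*In particular $\|R^*f\|_2\le2\|f\|_2$. For $1\le r<2$, no inequality $\|R^*f\|_r\le C_r\|f\|_r$ holds with a constant depending only on $r$.*

*Remarks*

1. The constant 2 is optimal. Take $\mu$ uniform on $(0,1)$, $K(x,\cdot)=\mu$ and $\Phi(x)=-x$. Letting $T\to\infty$ recovers Hardy's inequality.
2. As $T\to\infty$, $R_A$ tends to the conditional expectation given the invariant sets of $K_A$. The limiting statement is a classical form of Doob's inequality (compare [8]). Doob's inequality holds in every $L^r$ with $r>1$, whereas here the threshold is $r=2$. Stein's maximal theorem [15] concerns a different supremum, over the powers of one kernel.
3. The proof combines the classical submodularity of Dirichlet forms with a comparison of minimizers, a device familiar from lattice optimization [16]. We have not found the resulting inequality in the literature.

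## 4 Construction of the Examples

Consider a random walk on a binary tree, with a slight drift towards the leaves. If the vertices are ranked in post-order, a level placed at a leaf $x$ closes every branch to the left of the path from $x$ to the root. For a typical leaf, this removes half of the places where a walk from $x$ can get lost. Its chance of reaching the root rises to roughly the square root of what it was.

The level must be at $x$ for this to work, and the algorithm puts it there once the copies of $x$ fill the population. The mechanism resembles Maxwell's demon, which uses a record of a state to compress it [2]. We stack $n$ such trees so that the gain is repeated.

### 4.1 The Model

Fix $\rho\in(1,2)$, $\theta\in(0,1/2]$ and positive integers $H,n,J,T$. Some vertices are called *stations*. A station of order 1 is a leaf. A station of order $i+1$ has one child, which is the root of a complete binary tree of height $H$ whose $2^H$ leaves are stations of order $i$. Our graph consists of $J$ disjoint copies of the tree descending from a station of order $n+1$. Stations of order $n+1$ are called *tops*.

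Put $c_j=(\rho/2)^j$ and $\gamma_i=(\rho/2)^{(n-i)H}$. Below a station of order $i+1$, give conductance $\gamma_ic_j$ to the edge above each vertex at depth $j\in\{0,\dots,H\}$ of the binary tree. A station of order $i$ has weight $2T\gamma_{i-1}/\theta$. The weight of any other vertex is the sum of its adjacent conductances.

For neighbours $v,v'$, let $Q(v,v')$ be the conductance of their edge divided by the weight of $v$. Put the remaining probability on $Q(v,v)$. Then $Q$ is reversible for the normalized weights $\pi$. From a station, it crosses each adjacent edge with probability $\theta/(2T)$.

Rank the vertices other than tops by $1,2,\dots$, one copy after another, in post-order: left subtree, right subtree, then the vertex itself. Give the last $J$ ranks to the tops, and let $q$ be the smallest of these. The states are the pairs $(v,u)$ with $u\in(0,1)$, and
$$
\mu=\pi\otimes du,\qquad\Phi(v,u)=\operatorname{rank}(v)+u,\qquad K\big((v,u),(v',du')\big)=Q(v,v')\,du'.
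$$
We say that a level is *at $v$* if it lies in $(\operatorname{rank}(v),\operatorname{rank}(v)+1)$.

In one copy, the stations of order $i$ have total weight $(2T/\theta)\rho^{(n+1-i)H}$, and the other vertices have total weight $O(\rho^{nH})$. Therefore
$$
p\le\rho^{-nH},\qquad\pi(\text{stations of order }1)=1-O(\rho^{-H}+1/T),\tag{3}
$$
with constants depending only on $\rho$.

### 4.2 Behaviour of One Run

In this model we allow $\tau$ to be fixed, geometric or Poisson, with mean $T\ge8$. The Poisson case is needed for Theorem 3(ii). In all three cases,
$$
\mathbb P(T/2\le\tau\le4T)\ge\tfrac14,\qquad\mathbb E[\tau-j\mid\tau\ge j]\le T.\tag{4}
$$
A step leaves a station with probability at most $\theta/T$. So, for every level, starting point and station $x$,
$$
\mathbb P(\text{the run visits }x\text{ and later leaves it})\le\theta\,\mathbb P(\text{the run visits }x).\tag{5}
$$

For a station $x$ of order at most $n$, let $D(x)\in\{0,\dots,H\}$ be the number of left turns on the way down to $x$ from the next station above it. Put
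$$
\beta=\frac{\rho-1}{2-\rho},\qquad\text{so that }\ \frac{\beta}{\log\rho}\to1\ \text{ as }\rho\downarrow1.
$$

**Lemma 1** *There are $c,C>0$, depending only on $\rho$, such that the following holds for $T\ge CH$. If the level is at a station $x$ of order at most $n$, a run started at $x$ ends at the next station above $x$ with probability at least $c\,\theta H^{-C}e^{-\beta D(x)}$.*

Typically $D(x)\approx H/2$. Thus $N$ trials suffice to climb a tree for which $\rho^H$ is almost $N^2$. The successful particle then takes over the population, and during that takeover the estimator decreases only by a factor of about $N$.

## 5 Conclusion and Perspectives

Choosing the levels from the particles does not change the central limit theorem of [7], yet at finite $N$ it can turn $p$ into nearly $\sqrt p$. In general, a large estimate from adaptive splitting cannot be interpreted through Markov's inequality, and a second run with frozen levels, as in [3, 13], is a real safeguard. Without it, version (G) still guarantees an explicit power of the estimate as a lower confidence bound. That bound covers adversarial scores, and it is very conservative when the chain mixes well.

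Two questions remain open. The first is the best exponent, between 2 and 4, for version (G) with $k=1$. The second is whether version (F) admits an exponent independent of $T$ when $K$ has a density and the score has no atoms. This would follow from an analogue of Theorem 4 for $K_A^T$.

## Appendix: Proofs

*Proof of Theorem 4, the inequality* Suppose that $\mathbb 1_{A_j}\to\mathbb 1_A$ pointwise. By dominated convergence and induction on $i$, $K^i_{A_j}f\to K_A^if$ at every point, and hence $R_{A_j}f\to R_Af$ at every point. Approaching $\ell$ from below shows that the supremum defining $R^*f$ can be taken over the rationals. Approaching it from above shows that
$$
R_{\{\Phi>\ell\}}f\le R^*f\quad\text{everywhere, for every }\ell.\tag{6}
$$
By dominated convergence, it is enough to treat finitely many sets $A_1\supset\dots\supset A_n$.

The operator $K_A$ is self-adjoint on $L^2(\mu)$, with Dirichlet form
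$$
\mathcal E_A(u)=\langle u,(I-K_A)u\rangle=\frac12\iint_{A\times A}\big(u(x)-u(x')\big)^2\mu(dx)K(x,dx').
$$
The function $u_j=R_{A_j}f$ solves $u+T(I-K_{A_j})u=f$, so it minimizes
$$
\mathcal J_j(u)=\|u-f\|_2^2+T\mathcal E_{A_j}(u).
$$
These functionals have two properties. First, $\mathcal J_j\le\mathcal J_{j-1}$, because the sets decrease. Second,
$$
\mathcal J_j(u\vee v)+\mathcal J_j(u\wedge v)\le\mathcal J_j(u)+\mathcal J_j(v).
$$
Indeed, this is an equality for the term $\|u-f\|_2^2$. For the energy it follows from
$$
(s\vee t-s'\vee t')^2+(s\wedge t-s'\wedge t')^2\le(s-s')^2+(t-t')^2 .
$$

Let $U_j=u_1\vee\dots\vee u_j$. Since $u_j$ minimizes $\mathcal J_j$,
$$
\mathcal J_j(U_j)\le\mathcal J_j(U_{j-1})+\mathcal J_j(u_j)-\mathcal J_j(U_{j-1}\wedge u_j)\le\mathcal J_j(U_{j-1})\le\mathcal J_{j-1}(U_{j-1}).
$$
Comparing $u_1$ with the constant function $\mu(f)$, we conclude that
$$
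\|U_n-f\|_2^2\le\mathcal J_n(U_n)\le\mathcal J_1(u_1)\le\|f-\mu(f)\|_2^2.\qquad\square
$$

*Proof of Theorems 1 and 2* Suppose that to each bounded $f\ge0$ we can associate a bounded measurable $\mathcal Mf\ge0$ such that:

- the mean of $f$ at the end of a run from $x$ is at most $\mathcal Mf(x)$, for every $x$ and every level $\ell\le\Phi(x)$;
- $\|\mathcal Mf\|_r\le\lambda\|f\|_r$.

Put $Gf=f+a\mathcal Mf$. Each survivor has $a$ children on average, so
$$
\mathbb E\Big[\sum_if(X_i^{m+1})\,\Big|\,\text{past}\Big]\le\sum_{i\text{ survives}}Gf(X_i^m)\le\sum_{i=1}^NGf(X_i^m).
$$
Apply this successively to $f=\mathbb 1_{\{\Phi>q\}}$, to $Gf$, to $G(Gf)$, and so on. On $\{L_{m+1}>q\}$, at least $N-k+1$ particles exceed $q$. Hence
$$
\mathbb P(L_{m+1}>q)\le\omega\,\mu(G^mf)\le\omega\,(1+\lambda a)^mp^{1/r}.\tag{7}
$$
Only $y\le1$ needs to be considered. If $\hat p\ge y$, then $M\le m=\lfloor\log(1/y)/\log(1+a)\rfloor$, that is, $L_{m+1}>q$. Therefore
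$$
\mathbb P(\hat p\ge y)\le\omega\,y^{-\log(1+\lambda a)/\log(1+a)}\,p^{1/r}.\tag{8}
$$

For version (G), take $\mathcal M=R^*$ and $r=\lambda=2$. This proves Theorem 1. For Remark 2 of Sect. 2.2, take the maximum of the $d$ functions $R^*f$, whose squared norm is at most $4d\|f\|_2^2$.

For version (F), let $A$ be the acceptance set, and let $R_A$ and $R^*$ have parameter $T-1$. Since $(1-1/T)^{T-1}\ge1/e$, we have $\sum_{j<T}K_A^jg\le eTR_Ag$ for $g\ge0$. The starting point $x$ may lie outside $A$, so we decompose the run at its first accepted proposal. By (6), the mean of $g$ at the end of the run is at most
$$
g(x)+\sum_{j<T}K\big(\mathbb 1_AK_A^jg\big)(x)\le g(x)+eT\,KR^*g(x).
$$
By Jensen's inequality we may take
$$
\mathcal Mf=(g+eT\,KR^*g)^{2/r},\qquad g=f^{r/2}.
$$
As $K$ is a contraction of $L^2(\mu)$, Theorem 4 gives $\lambda=(1+2eT)^{2/r}=e$. Theorem 2 follows from (7), (8) and $1+ea\le(1+a)^e$. $\square$

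*Proof of Lemma 1* Let $y_{-1},y_0,\dots,y_H=x$ be the path down from the next station $y_{-1}$. For $1\le j\le H$, let $d_j=1$ if $y_j$ is a left child, and $d_j=0$ otherwise. If $d_j=0$, proposals to the sibling of $y_j$ are rejected. If $d_j=1$, the whole subtree of that sibling is above the level. All strict ancestors of $x$ are above the level.

Start the restricted chain at $y_{H-1}$. Kill it when it proposes $x$ or enters another station of the same order. By the series and parallel laws [11, Chap. 2], after dividing conductances by their common factor, an open side subtree attached at $y_{j-1}$ acts as a killing conductance $c_jg_j$, where
$$
g_j=\Big(\sum_{l=0}^{H-j}\rho^{-l}\Big)^{-1}=\Big(1-\frac1\rho\Big)\Big(1+\frac1{\rho^{H-j+1}-1}\Big)\le1-\frac1\rho+\frac1{H-j+1}.
$$
For $0\le j<H$, let $r_j$ be the probability of reaching $y_{j-1}$ from $y_j$ before being killed, and put $r_H=0$. First-step analysis gives
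$$
s_j:=\frac1{r_j}-1=\frac\rho2\big(1-r_{j+1}+d_{j+1}g_{j+1}\big),\qquad0\le j<H.
$$
Let $S=\sum_{j<H}s_j$. Since $1-r_j\le s_j$ for $j<H$, summation yields $S\le\frac\rho2\big(S+1+\sum_jd_jg_j\big)$. Hence
$$
S\le\beta D(x)+\frac\rho{2-\rho}(2+\log H).
$$
The chain reaches $y_{-1}$ before being killed with probability $\prod_{j<H}r_j\ge e^{-S}$.

To bound the time this takes, set $V(y_j)=H+j$, and set $V(v)=H+j-l$ if $v$ is at distance $l$ from $y_j$ in the side subtree attached there. Count a proposal to $x$ as a move to $x$. Then $0\le V\le2H$, and $V$ changes by at most 1 in a step. Its drift is at most $-(1-\rho/2)/(1+\rho)$ on the path, and equals $-(\rho-1)/(1+\rho)$ in the side subtrees.

By the Azuma–Hoeffding inequality, the probability that the chain has neither been killed nor reached $y_{-1}$ after $t\ge C'H$ steps is at most $e^{-c't}$. Since $S=O(H)$, for $T\ge CH$ the chain reaches $y_{-1}$ within $T/4$ steps with probability at least $e^{-S}/2$.

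Now start at $x$. The edge below $x$, if there is one, is closed. So the chain moves to $y_{H-1}$ within $T/4$ steps with probability at least $c''\theta$. Once at $y_{-1}$, it stays there for $4T$ steps with probability at least $(1-\theta/T)^{4T}\ge1/16$. The length $\tau$ is independent of the chain, so (4) concludes the proof. $\square$

*Proof of Theorem 4, the case $r<2$* Choose $\rho$ with $\beta/2<(\log\rho)/r$. Take $n=J=1$, $\theta=1/2$, $T=\lceil CH\rceil$, and $f=\mathbb 1_{\{\Phi>q\}}$. By (3), $\|f\|_r\le\rho^{-H/r}$. At least half of the leaves have $D(x)\le H/2$. By Lemma 1, for large $H$ we have $R^*f\ge\frac c2H^{-C}e^{-\beta H/2}$ on a set of measure at least $1/3$. Thus $\|R^*f\|_r/\|f\|_r\to\infty$ as $H\to\infty$. $\square$

*Proof of Proposition 1* The upper bound is Theorem 1. For the lower bound, take $n=1$, $J=2$, $\theta=1/2$, $H=\lceil\log(1/s)/\log\rho\rceil$ and $T=\lceil CH\rceil$, so that $p\le s$. Consider the following successive events.

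1. One initial particle is at a leaf $x$ of the second copy with $D(x)\le H/2$, and the others are at leaves of the first copy.
2. Each of the first $N-1$ iterations selects a parent at $x$, and its run stays at $x$. All particles are then at $x$, and so is $L_N$.
3. The run of iteration $N$ ends at the top.
4. Each of the next $N-1$ iterations selects a parent at the top, and its run stays there.

Together they imply $L_{2N}>q$. By (3) and (5), events 1, 2 and 4 have conditional probabilities bounded below as $s\to0$. By Lemma 1, event 3 has conditional probability at least $s^{\beta/(2\log\rho)+o(1)}$. Let $\rho\downarrow1$. $\square$

*Proof of Theorem 3(i)* Choose $\eta>0$ small, $\rho$ close to 1 and $n$ large, so that $\xi=2(1-3\eta)(\log\rho)/\beta$ satisfies
$$
n\xi>1/\varepsilon,\qquad n\xi\,(1/2+\varepsilon)>n+1.\tag{9}
$$
Take $J=N^3$, $\theta=N^{-\eta}$ and $H=\lfloor2(1-3\eta)(\log N)/\beta\rfloor$. Let $T$ be as large as Lemma 1 requires. By (3), $p=O(N^{-n\xi})$.

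Below, "with high probability" refers to $N\to\infty$, uniformly in $k$ and $T$. We say that $m$ iterations have *duration* $m\log(1+a)$. Since $1/N\le a\le1/\varepsilon$, the quantities $\log(1+a)$ and $a$ are comparable, and a duration $O(\log N)$ contains $O(N\log N)$ iterations.

With high probability, the initial particles lie in distinct copies, none is at a top, and the one in the last occupied copy is at a leaf $x_1$. This leaf is uniform in its copy. Let $x_2,\dots,x_{n+1}$ be the stations above it. The variables $D(x_i)$ are Binomial$(H,1/2)$, so with high probability they are all at most $H/2+H^{2/3}$.

We condition on such an initial sample. For large $N$ and $i\le n$, Lemma 1 then gives
$$
\mathbb P(\text{a run from }x_i\text{ ends at }x_{i+1})\ge N^{-1+\eta}\quad\text{whenever the level is at }x_i.\tag{10}
$$
Let $\sigma_i$ be the first $m$ with $L_m>\operatorname{rank}(x_i)$.

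*Step 1: takeover.* Let $B$ be either $\{x_i\}$ or the set of tops, and let $\sigma_B$ be the first iteration whose level exceeds the smallest rank in $B$. We claim that, from the first time $B$ is occupied, at most a duration $(1+o(1))\log N$ elapses before $\sigma_B$, with high probability.

No particle in $B$ is removed before $\sigma_B$. Mark one of them. By (5), using extra randomness if necessary, we can mark each child of a marked particle with probability exactly $1-\theta$, in such a way that marked children lie in $B$. Until $\sigma_B$, the number of marked particles satisfies
$$
Y_{m+1}=Y_m+\operatorname{Bin}\big(k,(1-\theta)Y_m/(N-k)\big).
$$
It increases with probability at least $1-e^{-a/2}$ per iteration. So either $\sigma_B$ occurs or $Y$ reaches $\sqrt{\log N}$, after a duration of mean $O(\sqrt{\log N})$.

Restart the index $m$ at that time, and put $b=1+(1-\theta)a$. The process $Y_m/b^m$, stopped at $\sigma_B$, is a martingale. Its variance is at most $\sum_{m\ge0}aY_0b^{-m-2}\le2Y_0$. Take the first $m$ with $b^m\ge N$. If $\sigma_B$ has not occurred by then, $Y_m/b^m\le1\le Y_0/2$. By Chebyshev's inequality, this has probability at most $8/Y_0\to0$. Since $\log b\ge(1-\theta)\log(1+a)$, the claim follows.

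*Step 2: few particles stray.* Fix $i\le n$. Call a particle a *stray* if it lies in the copy of $x_1$, but neither at $x_i$ nor at a descendant of $x_i$ in the tree. There are none initially. Let $W_m$ count all strays created before iteration $m$, and let $Z_m$ count the particles at $x_i$ at the start of that iteration. Put $\varphi_m=W_m/(W_m+Z_m)$, with $0/0=0$.

Let $m<\sigma_i$, so that all $Z_m$ particles survive. Let $h\ge Z_m$ be the sum, over the surviving non-strays, of the probability that a run from that particle visits $x_i$. Such a run can produce a stray only by visiting $x_i$ and leaving it. By (5), each child is therefore

- a stray with probability at most $(W_m+\theta h)/(N-k)$;
- at $x_i$ with probability at least $(1-\theta)h/(N-k)$.

Given the survivors, the children are independent and identically distributed. Condition also on the number $\Delta_m$ of children of these two kinds. Each of them is then a stray with probability at most $(W_m+\theta h)/(W_m+h)\le\varphi_m+\theta$. Consequently,
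$$
\mathbb E[\varphi_{m+1}\mid\text{past},\Delta_m]\le\varphi_m+\theta\,\frac{\Delta_m}{W_m+Z_m+\Delta_m}.
$$
The integer $W_m+Z_m$ increases by exactly $\Delta_m$, and is at most $N^3$ up to iteration $N^2$. The fractions on the right thus sum to at most $\sum_{j\le N^3}1/j$. Hence
$$
\mathbb E\,\varphi_{\sigma_i\wedge N^2}=O(\theta\log N)\to0.
$$
Since $Z_m\le N$, it follows that $W_{\sigma_i\wedge N^2}\le\varepsilon N/4\le(N-k)/4$ with high probability.

*Step 3: climbing.* Suppose that $\sigma_i\le N^2$, that the last bound holds, and that no top has been occupied by iteration $\sigma_i$. Earlier copies and strict descendants of $x_i$ are then below the level, so each survivor of that iteration is at $x_i$ or is a stray. At least three quarters of the survivors are therefore at $x_i$.

For $0\le j<\lceil(N-k)/(4k)\rceil$, at least half of the survivors of iteration $\sigma_i+j$ are still at $x_i$. In particular, the level is at $x_i$. These iterations have duration $O(1)$ and produce at least $\varepsilon N/4$ children. By (10), each child lands at $x_{i+1}$ with conditional probability at least $N^{-1+\eta}/2$. So one of them does, with high probability.

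*Conclusion.* Applying the three steps for $i=1,\dots,n$ shows that, with high probability, a top is occupied within duration $(n+o(1))\log N$. By Step 1 for the set of tops, the level then exceeds $q$ within a further duration $(1+o(1))\log N$. Thus, with high probability,
$$
\hat p\ge(1+a)^{-M-1}\ge N^{-n-1-o(1)}.
$$
Together with (9) and $p=O(N^{-n\xi})$, this proves (2). $\square$

*Proof of Theorem 3(ii)* The preceding proof covers Poisson run lengths. It also remains valid if, at the end of each run, the coordinate $u$ is redrawn uniformly among the values allowed by the level. Call this the *limit algorithm*, with Poisson lengths for version (F) and geometric lengths for version (G).

Fix $N$, $k$, a mean length $T_0$ and a forest for which the limit algorithm satisfies (2) with probability at least $1-\varepsilon/2$. The event in (2) depends on a bounded number of iterations. We approximate these by Gaussian runs, letting $\sigma\to0$ with everything else fixed.

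*The score.* Identify $\mathbb R^2$ with $(0,1)^2$ by applying the Gaussian distribution function to each coordinate. Cut the square into horizontal strips, one for each depth of the forest, in order, with heights equal to the $\pi$-masses of the depths. Cut each strip into equal rectangles, one for each vertex, from left to right. Vertices at the same depth have the same weight and the same number of children. Hence the rectangle of $v$ has measure $\pi(v)$ and lies directly below that of its parent. Let $u\in(0,1)$ be the relative horizontal position within a rectangle.

Return to the original coordinates, and put
$$
w=\sigma^{1/3},\qquad\delta=\exp\big(-w^2/(2\sigma^2)\big).
$$
We shrink the rectangles to *cells* in three ways.

- Intersect them with the box $[-\log(1/\sigma),\log(1/\sigma)]^2$.
- Trim a margin $w$ from their left and right sides.
- Around the line $x_2=h_d$ between depths $d-1$ and $d$, remove a band of width $w_d$.

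The width $w_d$ is chosen so that, for $X\sim\mu$ and $X'$ obtained from $X$ by (1),
$$
\mathbb P\big(X_2<h_d-w_d/2,\ X_2'>h_d+w_d/2\big)=\delta\sum_{v\text{ at depth }d}\pi(v)\,Q(v,\text{parent of }v).\tag{11}
$$
The variables $X_2'-X_2$ and $X_2'+X_2$ are independent Gaussians, and the first has variance asymptotic to $\sigma^2$. So for $w_d=cw$, the left side of (11) is $\delta^{c^2+o(1)}$. By continuity, (11) has a solution with $w_d/w\to1$.

On the cell of $v$, set $\Phi=\operatorname{rank}(v)+u$. Outside the cells, set $\Phi(x)=-e^{x_1}$. Then $\Phi(X)$ has no atoms, the cells have total measure tending to 1, and the new value of $p$ is positive and at most the old one.

*Jumps between cells.* Consider a level at some vertex, with fractional part at most $1-\zeta$ for a fixed $\zeta>0$. The estimates below are uniform over such levels and over starting points. Let $\chi(v)$ be the fraction of values of $u$ allowed at $v$, and let $C_v$ be the allowed part of its cell. In the limit algorithm, the vertex moves according to the kernel $\bar Q$ given by $\bar Q(v,v')=Q(v,v')\chi(v')$ for $v'\neq v$.

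From any point of a cell, a Gaussian proposal lands in another cell with probability at most $\delta^{1+o(1)}$. It lands in the cell of a non-adjacent vertex with probability at most $\delta^{4+o(1)}$, since such cells are at distance at least $2w$.

The two coordinates of (1) are independent. For intervals $I,I'$, the probability $\mathbb P(X_1\in I,X_1'\in I')$ differs from $\mathbb P(X_1\in I\cap I')$ by $o(1)$, uniformly. Also, a parent has $\chi=1$ whenever one of its children has $\chi>0$. It follows from (11) and reversibility that, for adjacent allowed vertices,
$$
\frac1{\mu(C_v)}\int_{C_v}K(x,C_{v'})\,\mu(dx)=\delta\,\big(\bar Q(v,v')+o(1)\big).\tag{12}
$$

*Mixing within a cell.* The set $C_v$ is a rectangle with sides bounded below and of length $O(\log(1/\sigma))$. Divide it into a grid of boxes with sides between $\sigma$ and $2\sigma$. From any point, the proposal density is at least $c/\sigma^2$ on its own box and on the neighbouring boxes. After some $j=O(\sigma^{-1}\log(1/\sigma))$ steps, the law of the chain confined to $C_v$ therefore dominates $c^j$ times the uniform law on one fixed box.

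Since $\log(1/\delta)=\sigma^{-4/3}/2$, we have $c^j=\delta^{o(1)}$. By Doeblin's argument, the confined chain is within $\delta^2$ of $\mu(\cdot\mid C_v)$ in total variation after $\delta^{-1/8}$ steps.

*Convergence of a run.* Divide a run into blocks of $t=\lceil\delta^{-1/4}\rceil$ steps. In a block starting in $C_v$, the chain agrees with the confined chain until its first jump to another cell. Jumps in the first $\delta^{-1/8}$ steps, pairs of jumps, and jumps to non-adjacent cells each contribute $o(t\delta)$ in expectation.

By (12), the conditional law of the vertex at the end of the block, given the past, is therefore the corresponding row of
$$
I+t\delta(\bar Q-I)+o(t\delta).
$$
After $\lfloor s/\delta\rfloor$ steps, the law of the vertex converges to the corresponding row of $\exp(s(\bar Q-I))$, locally uniformly in $s>0$. With probability tending to 1 there is no jump in the last $t$ steps, so $u$ is asymptotically uniform among its allowed values, in total variation.

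Take $T=\lfloor T_0/\delta\rfloor$. In version (F), the limit is a Poisson number of steps of $\bar Q$, with mean $T_0$. In version (G), $\delta\tau$ converges to an exponential variable with mean $T_0$, and the resulting mixture of Poisson laws is geometric with mean $T_0$. In both cases, the law of $(v,u)$ at the end of a run converges in total variation to that of the limit algorithm.

*Conclusion.* During a bounded number of iterations of the limit algorithm, all particles have $u\le1-\zeta$ with probability tending to 1 as $\zeta\to0$. Choosing first $\zeta$ and then $\sigma$ small, we can thus couple the two algorithms so that their scores agree during these iterations with probability at least $1-\varepsilon/2$. Since $p$ has not increased, (2) follows. $\square$

*Proof of Proposition 2* Take $n$ copies of the path $\{0,\dots,n\}$. Give height $i$ the weight $(2/T)^i$, and set $Q(i,i+1)=1/T$ and $Q(i+1,i)=1/2$, with the remaining probability on the diagonal. This kernel is reversible for the normalized weights $\pi$.

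Rank the vertices of height less than $n$ one copy after another, by increasing height. Rank the tops, of height $n$, last. Define $\mu$, $\Phi$ and $q$ as in Sect. 4.1, but let $K$ move the vertex by $Q$ and *keep $u$ unchanged*. Then $\Phi(X)$ has no atoms and $p\le(2/T)^n$.

Let $n\to\infty$. With probability tending to 1, the initial particles lie in distinct copies. As long as no top is occupied and some particle lies outside the last occupied copy, the removed particle lies outside that copy. Its replacement lies inside with probability at least $1/(N-1)$.

The length of this phase and the initial heights are bounded in probability, and a run climbs by at most $T$. So, with probability tending to 1, the phase ends with no top occupied and all particles descended from one ancestor. They then share the same copy and the same $u$.

From then on, let $i<n$ be the lowest occupied height. The removed particle is at height $i$, and every proposal to a height at most $i$ is rejected. A run started above $i$ stays above $i$. A run started at $i$ ends above it with probability $1-(1-1/T)^T\ge1-1/e$. Hence each iteration reduces the number of particles at height $i$ by one with conditional probability at least $1-1/e$, and never increases it.

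After at most $Nn$ such reductions, all particles are at the top. By the law of large numbers, $M\le(1+o(1))Nn/(1-1/e)$ with probability tending to 1. Since $(1-1/N)^N\ge1/4$ and $(\log4)/(1-1/e)<3$, this gives
$$
\hat p\ge e^{-3n}\ge p^{3/\log(T/2)}.\qquad\square
$$
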